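# Sharp Minimax Rates from Shell Analysis of a Quantized Maximum Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gavish and Ordentlich bounded the error of maximum likelihood over a discrete cover by grouping the candidates into shells. We extend their bound to unbounded parameter spaces, to every finite dimension and to the expected loss, in a form that allows latent variables to be averaged out. We then evaluate it for Gaussian models with a latent finite group action. For multi-reference alignment (MRA) with $m$ measurements of an arbitrary signal in $\mathbb R^d$, the earlier analysis gave an error of order $\sigma^2(d/m+\log d)$. We determine the minimax risk up to universal constants for all $d\ge2$ and $m\ge1$. It equals $(1+o(1))\sigma^2d/m$ for $m=o(d/\log d)$, stays of order $\sigma^2\log d$ for larger polynomial $m$, then decays logarithmically, and has order $\sigma^2m^{-1/d}/d$ for $m\ge e^d$.**

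## I. Introduction

Suppose that $Y\sim P^\theta$ is observed and that $\theta\in\Theta$ is to be estimated under a loss $\ell$. The *quantized maximum likelihood estimator* (MLE) returns the most likely point of a discrete cover of $\Theta$. Gavish and Ordentlich [1] analyzed it by sorting the candidates into shells according to their loss. Their main theorem weighs the size of each shell against the error exponent of a mismatched binary test.

That theorem uses finitely many shells and controls only an error probability. Its high-dimensional form is asymptotic and restricts the diameter of $\Theta$. Moreover, the mismatched exponent is hard to evaluate for mixtures. In the application to MRA, the unknown shifts are added to the parameter in [1], which gives the error bound
$$32\sigma^2\Big(\frac{d\log2}{m}+\log d\Big). \tag{1}$$
This bound does not tend to zero as $m$ grows.

In this paper we first give a shell bound that contains the main theorem of [1] and has none of these restrictions. We then bound the shell exponent of the likelihood in which the latent variables are averaged out. For every group of order $K$ this yields the risk bound $C\sigma^2\big(d/m+\log^2K/\log(K+m/d)\big)$. For MRA a finer analysis, together with a matching lower bound, gives the minimax risk over all of $\mathbb R^d$:

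| Measurements | Order of the minimax risk, divided by $\sigma^2$ |
|---|---|
| $m\le d/\log d$ | $d/m$ |
| $d/\log d\le m\le d$ | $\log d$ |
| $d\le m\le e^d$ | $\dfrac{\log^2d}{\log m\cdot\log^2(e\log m/\log d)}$ |
| $m\ge e^d$ | $m^{-1/d}/d$ |

Thus (1) has the right order exactly when $m$ is at most polynomial in $d$. Reaching risk $\sigma^2$ takes $\exp\big(\Theta((\log d/\log\log d)^2)\big)$ measurements. For $m=o(d/\log d)$ we also reduce the constant $32\log 2$ to its optimal value $1$.

Other work on MRA restricts the signal. Bandeira, Niles-Weed and Rigollet [2] work in fixed dimension and bound the nonzero Fourier coefficients away from zero. For their continuous-shift model, they leave open both the removal of this assumption and the dependence on the dimension. High-dimensional results are known for a Gaussian prior [3] and for generic signals [4]. For general mixtures of $K$ Gaussians, separation of order $\sqrt{\log K}$ is the threshold for polynomial sample complexity [5], which parallels our plateau at $\log d$.

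The arguments of Section II adapt known ones [6]–[9], and the main work lies in Section III. We make no claim of computational efficiency. For $m>\exp(e^d)$ our bound for the quantized MLE loses a factor $(\log m)^{1/d}$, which we remove by a second estimation step.

## II. Problem Formulation and General Bounds

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. Numbered constants are universal and sufficiently large.

Let $P^\theta$ have density $L_\theta$, and let $R^*=\inf_{\hat\theta}\sup_\theta\mathbb E_\theta\,\ell(\theta,\hat\theta)$.

**Definition II.1** (quantized MLE [1]). *For a countable set $\mathcal C\subset\Theta$, let $\hat\theta\in\operatorname{argmax}_{\vartheta\in\mathcal C}L_\vartheta(Y)$.*

We assume that the maximum is attained, as it is in all our applications. Fix the true $\theta$ and a reference point $\theta_n\in\mathcal C$. Define the mismatched exponent and the Bhattacharyya exponent of a candidate by
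$$E_1(\vartheta)=-\log P^\theta(L_\vartheta\ge L_{\theta_n}),\qquad E_2(\vartheta)=-\log\int\sqrt{L_\theta L_\vartheta}.$$
Call $\pi:\mathcal C\to[0,\infty]$ a *shell penalty* if $\sum_\vartheta e^{-\pi(\vartheta)}\le1$. The penalty may depend on $\theta$. For example, given any number of disjoint finite shells $\mathcal S_i$ and weights with $\sum_i w_i\le1$, one may take $\pi=\log(|\mathcal S_i|/w_i)$ on $\mathcal S_i$ and $\pi=\infty$ elsewhere.

**Theorem II.2.** *Let $\pi$ be a shell penalty and let $E:\mathcal C\to\mathbb R$. If $E\le E_1$, then for every $\gamma>0$,*
$$P^\theta\big(E(\hat\theta)-\pi(\hat\theta)\ge\gamma\big)\le e^{-\gamma}. \tag{2}$$
*If $E\le E_2$ and $D(P^\theta\|P^{\theta_n})<\infty$, then*
$$\mathbb E_\theta\big[E(\hat\theta)-\pi(\hat\theta)\big]\le\tfrac12D(P^\theta\|P^{\theta_n}). \tag{3}$$

*Proof.* In the first case put $T_\vartheta=\mathbf 1\{L_\vartheta\ge L_{\theta_n}\}$ and $U=0$. In the second put $T_\vartheta=\sqrt{L_\vartheta/L_\theta}$ and $U=\frac12\log(L_\theta/L_{\theta_n})$. In both cases $T_{\hat\theta}\ge e^{-U}$ and $\mathbb E_\theta T_\vartheta\le e^{-E(\vartheta)}$. Hence
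$$\mathbb E_\theta\, e^{E(\hat\theta)-\pi(\hat\theta)-U}\le\sum_\vartheta e^{E(\vartheta)-\pi(\vartheta)}\mathbb E_\theta T_\vartheta\le1.$$
Markov's inequality gives (2), and Jensen's inequality gives (3). □

Let $E_{HT}(\tau,\delta)$ be the infimum of $E_1(\vartheta)$ over all triples with $\ell(\theta,\theta_n)\le\tau$ and $\ell(\theta,\vartheta)\ge\delta$. Theorem II.2 of [1] is the case of (2) with finitely many equally weighted shells and $E=E_{HT}(\tau,\delta_i)$ on the shell of inner radius $\delta_i$. Inequality (3) is the pseudo-penalty bound of Brinda and Klusowski [8], which builds on [6], [7].

### A. Results for high-dimensional Θ

Now let $\Theta=\mathbb R^d$, with an arbitrary norm. We need one cover that is sparse at all radii. The random periodic construction follows the idea of Erdős and Rogers [9], which [1] applies to finitely many radii.

**Lemma II.3.** *For every $\tau>0$ there is a $\tau$-cover $\mathcal C$ of $\mathbb R^d$ such that, for all $r\ge1$, every ball of radius $r\tau$ contains at most $Cd\log(2d)\,r^d$ points of $\mathcal C$.*

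*Proof.* Let $\tau=1$. For $d=1$ take $\mathbb Z$. For $d\ge2$ use an Auerbach basis, so that $\|x\|_\infty\le\|x\|\le\|x\|_1$. On $\mathbb R^d/8d\mathbb Z^d$ draw a Poisson process with $\Lambda=Cd\log(2d)$ expected points per unit ball. The grid $d^{-2}\mathbb Z^d$ is a $1/d$-net of this torus with $(8d^3)^d$ points.

A ball of radius $1-1/d$ is empty with probability at most $e^{-\Lambda/4}$. A ball of radius $r\in d^{-1}\mathbb Z\cap[1,d+1]$ has more than $e^2\Lambda r^d$ points with probability at most $e^{-\Lambda}$. By a union bound, some realization avoids all these events for balls centered on the grid.

The periodic extension of this realization is a $1$-cover. It has at most $e^4\Lambda r^d$ points in every ball of radius $r\in[1,d]$. In particular, the unit balls around its points overlap at most $e^4\Lambda$ times. For $r>d$, comparing volumes gives the bound $e^4\Lambda(r+1)^d\le e^5\Lambda r^d$. □

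**Theorem II.4.** *Let $G$ be a group of $K\ge 1$ linear isometries, and let $r(\vartheta)=\max\{1,\min_{g\in G}\|\vartheta-g\theta\|/\tau\}$. For the cover of Lemma II.3 and every $\theta\in\mathbb R^d$, Theorem II.2 holds with*
$$\pi=d\log r+2\log(1+\log r)+\log(CKd^3). \tag{4}$$

*Proof.* Put $f(r)=r^{-d}(1+\log r)^{-2}$. Writing $f(r)=\int_r^\infty(-f')$ and applying Lemma II.3 around each $g\theta$, we get
$$\sum_\vartheta f(r(\vartheta))\le CKd\log(2d)\int_1^\infty r^d(-f'(r))\,dr=CKd(d+1)\log(2d).$$
So (4) is a shell penalty. □

For norm loss, $K=1$ and $\delta>\tau$, this gives
$$P^\theta(\|\hat\theta-\theta\|>\delta)\le Cd^3\sup_{r\ge\delta/\tau}r^d(1+\log r)^2e^{-E_{HT}(\tau,r\tau)}.$$
This is a version of [1, Theorem II.5] that holds in every dimension and needs no bound on the diameter.

## III. Gaussian Models

From here on the norm is Euclidean. Let $G\subset O(d)$ be a group of order $K\ge2$. We observe
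$$Y_i=g_i\theta+\sigma Z_i,\qquad i=1,\dots,m,$$
where the $g_i$ are uniform on $G$, the $Z_i$ are $\mathcal N(0,I_d)$, and all are independent. The loss is $\ell(\theta,\vartheta)=\min_g\|\theta-g\vartheta\|^2$, and $\Theta=\mathbb R^d$. The minimax risk is proportional to $\sigma^2$, so we set $\sigma=1$.

Let $\mu_\theta$ be the law of $g_1\theta$, and let $P_\theta$ be the density of $Y_1$. Throughout, $\hat\theta$ maximizes $\prod_iP_\vartheta(Y_i)$ over the cover of Lemma II.3 with $\tau^2=\min\{d/m,\log K\}$.

Here $E_2=mB$, where $B(\theta,\vartheta)=-\log\int\sqrt{P_\theta P_\vartheta}$. Subadditivity of the square root, the Cauchy–Schwarz inequality and convexity give, respectively,
$$\ell\le8(B+\log K),\qquad\|P_\theta-P_\vartheta\|_1^2\le8B,\qquad D(P_\theta\|P_\vartheta)\le\tfrac12\|\theta-\vartheta\|^2. \tag{5}$$
The first inequality says nothing about shells with $\ell\le8\log K$. We reach these shells through the following estimate.

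**Proposition III.1.** *Let $\nu$ be the difference of two probability measures on $\mathbb R^d$ with at most $K$ atoms each, and let $\varepsilon=\|\nu*\mathcal N(0,I)\|_1$. For all $x_0$ and $0<t\le1/200$,*
$$\Big|\int e^{-t\|x-x_0\|^2}d\nu(x)\Big|\le8K\varepsilon^t.$$

*Proof.* We may assume $x_0=0$ and $0<\varepsilon<1$. Put $R^2=16\log(1/\varepsilon)$. Let $\Omega$ be the set of $y$ such that $\langle y,x\rangle\le R\|x\|/2$ for every atom $x$ with $\|x\|>R$. Let $a(x)=\Pr(x+\sqrt2Z\in\Omega)$. By Gaussian tail bounds, $a\le\varepsilon$ at atoms with $\|x\|>R$, and $1-a\le2K\varepsilon^{1/4}$ when $\|x\|\le R/4$. Let $\omega$ be the restriction of $a\nu$ to $\{\|x\|\le R\}$. Then
$$\Big|\int e^{-t\|x\|^2}d(\nu-\omega)\Big|\le4K\varepsilon^t.$$

If $Y\sim\mathcal N(x,I)$ and $Z'$ is an independent standard Gaussian, then $Y+Z'$ and $Y-Z'$ are independent $\mathcal N(x,2I)$ vectors. Keep the second only when the first lies in $\Omega$. This operation maps $\nu*\mathcal N(0,I)$ to $(a\nu)*\mathcal N(0,2I)$ and does not increase the $L^1$ norm. Hence $w=\omega*\mathcal N(0,2I)$ satisfies $\|w\|_1\le3\varepsilon$. For $\|x'\|\le R$, Cauchy–Schwarz gives
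$$\Big|\int e^{2t\langle x,x'\rangle}d\omega(x)\Big|=e^{-4t^2\|x'\|^2}\Big|\int e^{2t\langle y,x'\rangle}w(y)\,dy\Big|\le\sqrt{6\varepsilon}\,e^{(2t+4t^2)R^2}\le\sqrt6\,\varepsilon^{1/3}.$$

Let $\Psi(x)=\bigoplus_{r\ge0}x^{\otimes r}/\sqrt{r!}$, so that $\langle\Psi(x),\Psi(y)\rangle=e^{\langle x,y\rangle}$. The operator $\int\Psi(\sqrt t\,x)\otimes\Psi(-\sqrt t\,x)\,d\omega$ has rank at most $2K$ and trace $\int e^{-t\|x\|^2}d\omega$. Its squared Hilbert–Schmidt norm is $\iint e^{2t\langle x,x'\rangle}d\omega\,d\omega\le5\varepsilon^{1/3}$. The trace therefore has modulus at most $\sqrt{10K}\,\varepsilon^{1/6}\le4K\varepsilon^t$. □

### A. Arbitrary Finite Groups

**Theorem III.2.** *Put $x=m\log K/d$. For every $G$ and every $\theta\in\mathbb R^d$,*
$$\mathbb E_\theta\,\ell(\theta,\hat\theta)\le\frac dm\big(1+Cx^{1/4}+Cx\big), \tag{6}$$
$$\mathbb E_\theta\,\ell(\theta,\hat\theta)\le C\Big(\frac dm+\frac{\log^2K}{\log(K+m/d)}\Big). \tag{7}$$

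*Proof.* For $\mathbf g\in G^m$, let $\Pi_{\mathbf g}$ project $\mathbb R^{md}$ onto the $d$-dimensional space of vectors $\mathbf g\vartheta=(g_i\vartheta)_i$. Condition on the true sequence $\mathbf g^0$, so that $Y=\mathbf g^0\theta+Z$. Compare the likelihood of $\hat\theta$ with that of the candidate $\vartheta$ minimizing $\|\mathbf g^0\vartheta-\Pi_{\mathbf g^0}Y\|$. Each likelihood is an average of $K^m$ Gaussian densities, and $\tau^2\le\log K$. Thus some $\mathbf g$ satisfies
$$\|Y-\mathbf g\hat\theta\|^2\le\|Z\|^2-\|\Pi_{\mathbf g^0}Z\|^2+3m\log K.$$
With $u_{\mathbf g}=(I-\Pi_{\mathbf g})\mathbf g^0\theta$ and $v=\Pi_{\mathbf g}Y-\mathbf g\hat\theta$, this implies
$$\tfrac12\|u_{\mathbf g}\|^2+\|v\|^2\le2\frac{\langle u_{\mathbf g},Z\rangle^2}{\|u_{\mathbf g}\|^2}+\|\Pi_{\mathbf g}Z\|^2-\|\Pi_{\mathbf g^0}Z\|^2+3dx,$$
where $0/0=0$. By Gaussian and chi-square tail bounds, the maxima over $\mathbf g$ of the first two terms on the right have expectations at most $Cdx$ and $d(1+C\sqrt x+Cx)$. Hence $\mathbb E(\|u_{\mathbf g}\|^2+\|v\|^2)\le Cd(\sqrt x+x)$. Since
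$$m\ell\le\|\mathbf g\hat\theta-\mathbf g^0\theta\|^2=\|u_{\mathbf g}\|^2+\|\Pi_{\mathbf g}Z-v\|^2,$$
Cauchy–Schwarz gives (6).

Put $y=m/d$. If $y\le K^{C_1}$, then (7) follows from (6). Otherwise $\tau^2=1/y$ and $\mathbb E\ell\le C\log K$. Apply (3) with the penalty (4) and with $\theta_n$ the candidate nearest to $\theta$. Using (5), $r^2\le1+y\ell$ and Jensen's inequality, we obtain
$$\mathbb E_\theta B(\theta,\hat\theta)\le\frac{C\log y}{y}\le y^{-1/2}. \tag{8}$$
By (5) and Markov's inequality,
$$\mathbb E_\theta\big[\ell\cdot\mathbf 1\{B>y^{-1/4}\}\big]\le8\big(y^{-1/2}+y^{-1/4}\log K\big)\le\frac{C}{\log y}. \tag{9}$$

Suppose now that $B\le y^{-1/4}$. The entire function $F(z)=\int e^{-z\|u-\theta\|^2}d(\mu_\theta-\mu_{\hat\theta})(u)$ is bounded by $2$ on $\operatorname{Re}z\ge0$. By Proposition III.1, $|F|\le2y^{-c}$ on $I=[1/400,1/200]$.

The function $V(z)=\int_I\log\big|\frac{z+t}{z-t}\big|\,dt$ is bounded and continuous on the closed right half-plane, and harmonic there off $I$. It vanishes on the imaginary axis, and $V(T)\ge c/T$ for $T\ge1$. The maximum principle therefore gives $|F(T)|\le2y^{-c'/T}$ for $T\ge1$, with a universal $c'>0$.

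Take $T=c'\log y/\log(4K)\ge1$. Then $1/K-e^{-T\ell}\le F(T)\le1/(2K)$, so $\ell\le C\log^2K/\log y$. Together with (9), this proves (7). □

### B. Multi-Reference Alignment

Let $G=\{R_g:g\in\mathbb Z_d\}$ be the group of cyclic shifts, so that $K=d$. For $\gamma\ge\log d$ define
$$s(\gamma)=\frac{\log d}{\log(e\gamma/\log d)}.$$
Note that $s(\gamma)\ge c$ when $\gamma\le d$, and that $s(\gamma)\le C$ when $\gamma\ge d/60$.

**Theorem III.3.** *For all $d\ge2$ and $m\ge1$, with $k=\min\{d,\log(dm)\}$, the minimax risk of MRA over $\mathbb R^d$ satisfies*
$$R^*\asymp\frac dm+\frac{s(k)^2}{k}\,m^{-1/d}, \tag{10}$$
*with universal implied constants. The quantized MLE attains this rate whenever $m\le\exp(e^d)$. If $m=o(d/\log d)$, then its worst-case risk and $R^*$ both equal $(1+o(1))d/m$.*

The upper bound rests on an estimate for the kernel distance
$$\kappa_t(\theta,\vartheta)=\iint e^{-t\|x-y\|^2}d\nu(x)\,d\nu(y),\qquad\nu=\mu_\theta-\mu_\vartheta.$$

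**Proposition III.4.** *Suppose that $\kappa_t(\theta,\vartheta)\le e^{-\gamma}$ for some $t>0$.*

*(a) If $\gamma\ge C\log d$, then $t\,\ell(\theta,\vartheta)\le C(1+s(\gamma))^2/\gamma$.*

*(b) If $\gamma\ge Cd$, then $t\,\ell(\theta,\vartheta)\le Ce^{-\gamma/d}/d$.*

We prove this in Section III-C. The lower bounds, including $R^*\ge d/m$, are proved in Section III-D. The last claim of Theorem III.3 then follows from (6).

*Proof of the upper bound in (10).* Let $y=m/d$. If $y\le d^{C_1}$, the right side of (10) has order $d/m+\log d$, and (6) suffices.

Next let $y>d^{C_1}$ and $m\le e^{C_2d}$, so that $m^{-1/d}\ge c$. On the event $B\le y^{-1/4}$, Proposition III.1 and (5) give $\kappa_{1/200}(\theta,\hat\theta)\le16d(8B)^{1/400}\le y^{-c}$. Proposition III.4(a) with $\gamma=c\log y$ then gives $\ell\le Cs(k)^2/k$. The complementary event is covered by (9).

Finally let $m>e^{C_2d}$. Write $\hat\mu_\theta$ for the characteristic function of $\mu_\theta$, and let $\xi\sim\mathcal N(0,I/4)$. Since $\mathbb Ee^{\|\xi\|^2}=2^{d/2}$,
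$$\kappa_{1/8}(\theta,\vartheta)=\mathbb E_\xi|\hat\mu_\theta(\xi)-\hat\mu_\vartheta(\xi)|^2\le2^{d/2}\|P_\theta-P_\vartheta\|_1^2\le2^{d/2+3}B.$$
Use Proposition III.4(b) when $B\le e^{-C_3d}$, and (5) otherwise. In either case $\ell\le CB^{1/d}/d+e^{Cd}B$. Choose $C_2$ large relative to $C_3$. Then (8) and Jensen's inequality give
$$\mathbb E_\theta\,\ell(\theta,\hat\theta)\le C(\log m)^{1/d}\,m^{-1/d}/d.$$
This has the required order for $m\le\exp(e^d)$.

For larger $m$, put $\chi(\xi)=e^{\|\xi\|^2/2}m^{-1}\sum_je^{i\langle\xi,Y_j\rangle}$. This is an unbiased estimate of $\hat\mu_\theta(\xi)$ with variance at most $e^{\|\xi\|^2}/m$. Let $\check\theta$ minimize $\mathbb E_\xi|\chi-\hat\mu_\vartheta|^2$ to within $1/m$ over a countable dense set. Then $\mathbb E_\theta\,\kappa_{1/8}(\theta,\check\theta)\le C2^{d/2}/m$. Output $\check\theta$ if $\ell(\check\theta,\hat\theta)\le4$, and output $\hat\theta$ otherwise.

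Consider the event that both $\kappa_{1/8}(\theta,\check\theta)$ and $B(\theta,\hat\theta)$ are at most $e^{-C_3d}$. On it both estimates have loss at most $1$, so the output is $\check\theta$. By Proposition III.4(b) and Jensen's inequality, this event contributes at most $Cm^{-1/d}/d$ to the risk. Off the event, the loss is at most $8+16(B+\log d)$. By (8) and Markov's inequality, that part contributes at most $e^{Cd}(\log m)/m\le m^{-1/2}/d$. □

### C. The Shell Exponent of Multi-Reference Alignment

We prove Proposition III.4. Since $\kappa_t(\theta,\vartheta)=\kappa_1(\sqrt t\,\theta,\sqrt t\,\vartheta)$, we may assume $\kappa:=\kappa_1(\theta,\vartheta)\le e^{-\gamma}$. For any center $x_0$, expanding the kernel gives
$$\kappa_t=\sum_{n\ge0}\frac{(2t)^n}{n!}\Big\|\int(x-x_0)^{\otimes n}e^{-t\|x-x_0\|^2}d\nu(x)\Big\|^2. \tag{11}$$
Write $\tilde x_j$ for the unitary Fourier coefficients of $x$, and put $r_j=|\tilde\theta_j|$ and $r_j'=|\tilde\vartheta_j|$. Let $\theta^\circ$ be the real signal with the magnitudes of $\theta$ and the phases of $\vartheta$. Zero coefficients are assigned the phase factor $1$.

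*Magnitudes.* Take $x_0=\theta$ in (11). The term $n=0$ shows that $\int e^{-\|x-\theta\|^2}d\mu_\vartheta\ge1/d-\sqrt\kappa\ge1/(2d)$. The terms $n=1,2$ show that
$$\Big|\int(|\tilde x_j|^2-r_j^2)\,e^{-\|x-\theta\|^2}d\nu\Big|\le(1+2r_j)\sqrt\kappa.$$
Since $|\tilde x_j|$ is constant on each orbit, $|r_j^2-r_j'^2|\le2d(1+2r_j)\sqrt\kappa$. We may assume $6d\sqrt\kappa\le1$. Treating $r_j\le1$ and $r_j>1$ separately gives $(r_j-r_j')^2\le6d\sqrt\kappa$. Hence, with $\lambda=\ell(\theta,\theta^\circ)$,
$$\ell(\theta,\vartheta)\le2\lambda+12d^2e^{-\gamma/2}. \tag{12}$$

*Phases.* Put $a_g=\|\theta-R_g\theta\|^2$ and $b_g=\|\theta-R_g\theta^\circ\|^2$, so that $\lambda=\min_gb_g$. Define
$$\Delta(t)=\frac1d\sum_g\big(e^{-ta_g}-e^{-tb_g}\big)=\tfrac12\kappa_t(\theta,\theta^\circ).$$
For $A,A'\ge0$ we have $A|e^{i\alpha}-e^{i\alpha'}|\le2|Ae^{i\alpha}-A'e^{i\alpha'}|$. Apply this to each Fourier entry of the tensors in (11), with $x_0=0$. The result is
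$$\Delta(1)\le2\kappa. \tag{13}$$

We now interpret $\lambda$ as an eigenvalue. Write $\tilde\theta^\circ_j=\zeta_j\tilde\theta_j$, with $|\zeta_j|=1$ and $\zeta_{-j}=\bar\zeta_j$. Put $w_j=2r_j^2$, and for functions on $\mathbb Z_d$ define
$$(H_\zeta u)(x)=\sum_jw_j\big(u(x)-\zeta_ju(x-j)\big).$$
Let $H$ be the same operator with all $\zeta_j=1$. The characters diagonalize both operators. The eigenvalues of $H$ are the $a_g$, and those of $H_\zeta$ are the $b_g$.

Let $X_t$ be the random walk from $0$ that jumps by $j$ at rate $w_j$. Let $\Phi_t$ be the product of the $\zeta_j$ over its jumps. Then $p_t=e^{-tH}\delta_0$ is the law of $X_t$, and $p^\zeta_t=e^{-tH_\zeta}\delta_0$ satisfies $p_t^\zeta(x)=\mathbb E[\Phi_t\mathbf 1\{X_t=x\}]$. Thus $|p_t^\zeta|\le p_t$ and $\Delta(t)=p_t(0)-p_t^\zeta(0)\ge0$. Since $p_t(0)\ge1/d$ for all $t$,
$$p_{t'}\ge p_t/d\qquad\text{for }t'\ge t. \tag{14}$$

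We use one known inequality. For every symmetric continuous-time random walk on a finite abelian group,
$$p_t(x)^2p_t(y)^2\le p_t(0)^2\,p_t(x+y)\,p_t(x-y). \tag{15}$$
Regev and Stephens-Davidowitz [10] proved this for Gaussian masses of lattice cosets. Price [11, Theorem 3.8 and (1)] showed that, up to normalization, $p_t$ is a limit of such masses.

The next lemma is an analogue of Banaszczyk's transference theorem [12], with $s(\gamma)$ in the role of the lattice dimension.

**Lemma III.5.** *If $\gamma\ge C_0\log d$ and $\Delta(t)\le e^{-\gamma}$, then $t\lambda\le C(1+s(\gamma))^2/\gamma$.*

*Proof.* Rescale the rates so that $\Delta(6)\le e^{-\gamma}$, and put $z=\gamma/40\ge\max\{1,\log d\}$. We work on the subgroup generated by $\{j:w_j>0\}$, where $p_t>0$ for $t>0$. Put $h_t=-\log p_t\ge0$. By (15),
$$h_t(x+y)+h_t(x-y)\le2h_t(x)+2h_t(y). \tag{16}$$
In particular, $p_2(x)=\sum_yp_1(y)p_1(x-y)\le d\sqrt{p_1(x)}$.

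Write $\sum'$ for the weighted sum $\frac12\sum_{x,j}w_j$, in which $y=x-j$. Put $\mathcal E(u)=\langle u,Hu\rangle=\sum'(u_x-u_y)^2$. We will build a function of small energy supported where $p_3$ is not too small, and then multiply it by the phase of $p_3^\zeta$.

*Step 1: choice of a scale.* For $0<\beta<1$ let $F(t,\beta)=\log\sum_xp_t(x)^\beta\in[0,\log d]$. This function is convex and nonincreasing in $\beta$. With $v=h_t(x)-h_t(y)$, differentiation gives
$$\partial_tF=4\beta e^{-F}{\sum}'\big(p_t(x)p_t(y)\big)^{\beta/2}\sinh\frac v2\,\sinh\frac{(1-\beta)v}2\ge0. \tag{17}$$

Let $\Lambda=\gamma/\log d$, $n=\lfloor\frac13\log_4\Lambda\rfloor\ge1$ and $S=2(\log d)/n\le Cs(\gamma)$. By telescoping, some $\beta=4^{-i}$ with $n\le i<2n$ satisfies $F(1,\beta/4)-F(1,\beta)\le S/2$. Note that $\Lambda^{-2/3}\le\beta\le\min\{1/4,1/n\}$. The bound on $p_2$ gives
$$F(2,\beta/2)\le\tfrac\beta2\log d+F(1,\beta/4)\le F(1,\beta)+S.$$
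By monotonicity and the mean value theorem, some $t\in[1,2]$ satisfies both $\partial_tF(t,\beta)\le S$ and $F(t,\beta/2)-F(t,\beta)\le S$.

Let $Q=e^{-F(t,\beta)}p_t^\beta$, a symmetric probability distribution. Convexity gives $\mathbb E_Qh_t=-\partial_\beta F\le2S/\beta$. Define $J(Q)=\sum_jw_j\,\chi^2(Q(\cdot-j)\|Q)$. Symmetrizing, we find
$$J(Q)=4e^{-F}{\sum}'\big(p_t(x)p_t(y)\big)^{\beta/2}\sinh\frac{\beta v}2\,\sinh(\beta v).$$
Compare this with (17), using $\sinh(\alpha u)\le\alpha\sinh u$ for $u\ge 0$ with $\alpha=\beta$ and with $\alpha=2\beta/(1-\beta)\le3\beta<1$. This yields $J(Q)\le3\beta\,\partial_tF\le3\beta S$.

*Step 2: convolution.* Let $N=\lfloor z\beta/(2S)\rfloor$. Then $N\ge1$, because $z\beta/(2S)\ge\Lambda^{1/3}/160$. Let $Q_N$ be the law of a sum of $N$ independent samples $\xi_i\sim Q$. By (16) and the symmetry of $Q$,
$$\mathbb E_{Q_N}h_t\le N\,\mathbb E_Qh_t\le z.$$

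Next we use the projection argument behind Stam's inequality [13]. The variables $Q(\xi_i-j)/Q(\xi_i)-1$ are independent and centered. Given $\sum_i\xi_i=x$, their average has conditional mean $Q_N(x-j)/Q_N(x)-1$. Jensen's inequality gives $J(Q_N)\le J(Q)/N$. Hence the unit vector $u=\sqrt{Q_N}$ satisfies
$$\mathcal E(u)\le\tfrac12J(Q_N)\le6S^2/z.$$

*Step 3: cutoff.* We have $\int_t^{t+1}\sum_xu_x^2\,\partial_{t'}\log p_{t'}(x)\,dt'\le\mathbb E_{Q_N}h_t\le z$. So the integrand is at most $z$ for some $t'\in[t,t+1]$. With $h=h_{t'}$ and $v=h(x)-h(y)$, this says
$${\sum}'\big(u_xe^{v/2}-u_ye^{-v/2}\big)^2\le z+\mathcal E(u).$$
For $v\ge0$ we have $u_xv\le2u_x\sinh(v/2)\le|u_xe^{v/2}-u_ye^{-v/2}|+|u_x-u_y|$. The case $v<0$ is symmetric. Therefore
$${\sum}'\min(u_x,u_y)^2v^2\le2z+4\mathcal E(u).$$

Let $\psi=\min\{1,(5-h/z)_+\}$. Since $|u_x\psi_x-u_y\psi_y|\le|u_x-u_y|+\min(u_x,u_y)|v|/z$, we get $\mathcal E(u\psi)\le10\mathcal E(u)+4/z$. By (14), $\mathbb E_{Q_N}h\le2z$, so Markov's inequality gives $\|u\psi\|^2\ge1/2$. The unit vector $u^*=u\psi/\|u\psi\|$ thus has $\mathcal E(u^*)\le C(1+S^2)/z$. On its support, (14) gives $p_3\ge e^{-5z}/d\ge e^{-6z}$.

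*Step 4: inserting the phase.* Write $p_3^\zeta=qf$ with $q\ge0$ and $|f|=1$. For every nonnegative function $U$,
$$\langle Uf,H_\zeta(Uf)\rangle=\mathcal E(U)+\Gamma(U),\qquad\Gamma(U)={\sum}'U_xU_y|f_x-\zeta_jf_y|^2.$$
Since $0\le q\le p_3$, we have $\|p_3-q\|^2\le\|p_3\|^2-\|q\|^2=\Delta(6)\le e^{-40z}$. Also $\Delta\ge0$ and $|\Delta''|\le1$ on $[1,\infty)$. Expanding $\Delta(6-e^{-20z})$ around $6$ therefore gives $\Delta'(6)\le2e^{-20z}$.

By diagonalization, $\langle p_3^\zeta,H_\zeta p_3^\zeta\rangle=\mathcal E(p_3)+\Delta'(6)$ and $\|Hp_3\|\le1$. Consequently,
$$\Gamma(q)=\Delta'(6)+\mathcal E(p_3)-\mathcal E(q)\le\Delta'(6)+2\langle Hp_3,p_3-q\rangle\le4e^{-20z}.$$
On the support of $u^*$ we have $q\ge e^{-6z}/2$. Hence $u^*\le2e^{6z}q$ everywhere, and $\Gamma(u^*)\le16e^{-8z}$. The variational principle gives $\lambda\le\mathcal E(u^*)+\Gamma(u^*)\le C(1+S^2)/z$. □

**Lemma III.6.** *If $\Delta(1)\le\varepsilon\le e^{-Cd}$, then $\lambda\le C\varepsilon^{1/d}/d$.*

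*Proof.* Assume $\lambda>0$. For $t\le1$, restrict the expectation $\Delta(1)=\mathbb E[(1-\operatorname{Re}\Phi_1)\mathbf 1\{X_1=0\}]$ to the event $X_t=0$. This gives
$$\Delta(1)\ge p_t(0)p_{1-t}(0)-p_t^\zeta(0)p_{1-t}^\zeta(0)\ge\Delta(t)/d.$$

For any $t>0$, let $n=\lceil2dt\rceil$ and $\eta=t/n$. Interpolate $x^n$ at the at most $2d$ distinct points $e^{-\eta a_g},e^{-\eta b_g}\in(0,1]$. Its divided differences of order $r$ are at most $\binom nr$. By Newton's formula, the coefficients of the interpolant have absolute sum at most $\sum_r\binom nr2^r=3^n$. Therefore
$$\Delta(t)\le3^n\max_{0\le i<2d}\Delta(i\eta)\le3d\cdot9^{dt}\varepsilon.$$
It follows that the nonnegative, nonincreasing function
$$W(z)=d\int_0^\infty e^{-zt}\Delta(t)\,dt=\sum_g\Big(\frac1{z+a_g}-\frac1{z+b_g}\Big)$$
is at most $4d\varepsilon$ for $z\ge3d$.

Put $D_0(z)=\prod_g(z+a_g)$ and $D_1(z)=\prod_g(z+b_g)$. The polynomial
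$$\frac{D_0(3d)}{D_1(3d)}D_1(z)-D_0(z)=D_0(z)\Big(\exp\int_z^{3d}W-1\Big)$$
has degree at most $d$. On $[3d,6d]$ its modulus is at most $12d^2\varepsilon D_0(6d)$. By Chebyshev's extremal inequality, this bound grows by a factor of at most $6^d$ on $[0,3d]$. As $D_0(6d)\le(6d/z)^dD_0(z)$, we obtain
$$\int_z^{3d}W\le12d^2\varepsilon\,(36d/z)^d,\qquad0<z\le3d. \tag{18}$$

On the other hand, Lemma III.5 with $\gamma=C_0d$ shows that $\Delta(t)>e^{-C_0d}$ for all $t\ge T:=\max\{1,C_4/(\lambda d)\}$. Taking $z=d/T$ gives
$$\int_z^{3d}W\ge zW(2z)\ge\tfrac d2\,e^{-(C_0+2)d}.$$
Comparing with (18) yields $T\ge c\,\varepsilon^{-1/d}>1$. Hence $\lambda=C_4/(dT)\le C\varepsilon^{1/d}/d$. □

Proposition III.4 now follows from (12), (13) and the two lemmas. Indeed, the last term of (12) is at most $C/\gamma$ in case (a), and at most $Ce^{-\gamma/d}/d$ in case (b).

### D. The Matching Lower Bound

*The term $d/m$.* Restrict $\theta$ to the ball of radius $r$ around $\theta_0=(10r,0,\dots,0)$. Given any estimate, take its shift nearest to $\theta_0$ and project that shift onto the ball. The squared Euclidean error of the result is at most the original loss $\ell$. This is clear if $\ell\ge4r^2$, and otherwise the chosen shift is the optimal one. Now reveal the latent shifts and let $r\to\infty$. The Gaussian location model gives $R^*\ge d/m$.

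For the second term we use Le Cam's bound: $R^*\ge\ell(\theta,\vartheta)/16$ whenever the two laws of the full sample are within total variation $1/2$. Put $\gamma=\log(dm)$.

*The range $\gamma>d/60$.* Here it suffices to show $R^*\ge cm^{-1/d}/d$. We match moments, as in [2]. Let $\rho=dm^{-1/d}/20$. For $d\ge3$, take two signals of squared norm $\rho$ supported on the frequencies $\pm1$, with phases differing by $\pi/d$. For $d=2$, take $\theta=0$ and $\vartheta=\sqrt{\rho/2}\,(1,-1)$.

In both cases $\ell\ge4\rho/d^2$, and the moment tensors of $\mu_\theta$ and $\mu_\vartheta$ agree below order $d$. By Jensen's inequality, $P_\vartheta$ is at least $e^{-\rho/2}$ times the standard Gaussian density. The Hermite expansion therefore gives
$$\chi^2(P_\theta\|P_\vartheta)\le4e^{\rho/2}\sum_{r\ge d}\frac{\rho^r}{r!}\le4e^{3\rho/2}\Big(\frac{e\rho}d\Big)^d\le\frac1{10m}.$$
Pinsker's inequality and Le Cam's bound finish this case.

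*The range $\gamma\le d/60$.* Here we must show $R^*\ge c\,s(\gamma)^2/\gamma$. We use signals whose frequencies satisfy no short additive relation.

**Lemma III.7.** *Let $2^n\le d$ and $D\ge20\gamma$. Suppose that $j\in\mathbb Z_d^n$ is such that $a\mapsto\langle a,j\rangle\bmod d$ is injective on $\mathcal B=\{a\in\mathbb Z^n:\|a\|_1\le D\}$. Then $R^*\ge cD^2d^{-2/n}/\gamma$.*

*Proof.* By injectivity, the $2n$ frequencies $\pm j_l$ are distinct. Put $v=D^2/(40n\gamma)$. For $\varphi\in(\mathbb R/2\pi\mathbb Z)^n$, let $\theta_\varphi$ have Fourier coefficients $\sqrt{2v}\,e^{\pm i\varphi_l}$ at $\pm j_l$ and zero elsewhere. Let $\psi_\varphi$ be the square root of the $\mathcal N(\theta_\varphi,I)$ density. Then
$$\langle\psi_\varphi,\psi_{\varphi'}\rangle=\exp\Big(-v\sum_l\big(1-\cos(\varphi_l-\varphi_l')\big)\Big)=\mathbb E\,e^{i\langle A,\varphi-\varphi'\rangle}.$$
Here the $A_l$ are independent, and each is the difference of two independent Poisson$(v/2)$ variables. Hence the Fourier series $\psi_\varphi=\sum_ae^{i\langle a,\varphi\rangle}\psi^{(a)}$ has orthogonal coefficients in $L^2(\mathbb R^d)$, with $\|\psi^{(a)}\|^2=\Pr(A=a)$.

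We have $P_{\theta_\varphi}=\frac1d\sum_g|\psi_{\varphi-2\pi gj/d}|^2$. Truncate each series to $a\in\mathcal B$. By injectivity, the average over $g$ removes all cross terms and leaves $\sum_{a\in\mathcal B}|\psi^{(a)}|^2$, which does not depend on $\varphi$. The triangle inequality now shows that, for all $\varphi,\varphi'$,
$$\int\Big(\sqrt{P_{\theta_\varphi}}-\sqrt{P_{\theta_{\varphi'}}}\Big)^2\le4\Pr(\|A\|_1>D).$$
Chernoff's bound with parameter $u=20\gamma/D\le1$ gives
$$\Pr(\|A\|_1>D)\le2^ne^{nvu^2-uD}=2^ne^{-10\gamma}\le\frac1{512m}.$$
So Le Cam's bound applies to every pair $\varphi,\varphi'$.

A ball of radius $\sqrt n\,d^{-1/n}$ occupies at most a fraction $(e/2\pi)^{n/2}/d<1/d$ of the torus. Hence some $\varphi$ is at least this far from all $d$ points $2\pi gj/d$. For this $\varphi$ and $\varphi'=0$,
$$\ell(\theta_\varphi,\theta_{\varphi'})\ge\frac{16}{\pi^2}\,vn\,d^{-2/n}\ge\frac{D^2d^{-2/n}}{40\gamma}.\qquad\square$$

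It remains to choose the frequencies. If $s(\gamma)<60$, take $n=1$, $j=1$ and $D=d/3\ge20\gamma$. The lemma gives $R^*\ge c/\gamma$, which suffices.

Otherwise take $n=\lfloor s(\gamma)/20\rfloor\ge3$ and $D=nd^{1/n}/50$. With $\Lambda=\gamma/\log d\ge1$, we have $d^{1/n}\ge(e\Lambda)^{20}$ and $n\ge\log d/(40e\Lambda)$. Thus $D\ge20\gamma\ge n$, and clearly $2^n\le d$.

Choose $j$ uniformly from $\mathbb Z_d^n$. A nonzero vector $a$ whose entries have greatest common divisor $q$ satisfies $\langle a,j\rangle=0$ with probability at most $q/d$. There are at most $(2e(1+R/n))^n$ integer vectors with $\|a\|_1\le R$. So the expected number of nonzero relations with $\|a\|_1\le2D$ is at most
$$\frac1d\sum_{q\le2D}q\Big(2e\Big(1+\frac{2D}{qn}\Big)\Big)^n\le\frac{(4e)^n}d\Big(4D^2+2\Big(\frac{2D}n\Big)^n\Big)\le10\Big(\frac{8e}{50}\Big)^n<1.$$
Here we used $\sum_qq^{1-n}<2$ and $4D^2\le8(2D/n)^n$. Some $j$ therefore satisfies the hypothesis of Lemma III.7, which gives $R^*\ge cn^2/\gamma\ge c\,s(\gamma)^2/\gamma$. This completes the proof of Theorem III.3. □

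## References

[1] N. Gavish and O. Ordentlich, "Minimax risk upper bounds based on shell analysis of a quantized maximum likelihood estimator," in *Proc. IEEE ISIT*, 2023.

[2] A. S. Bandeira, J. Niles-Weed, and P. Rigollet, "Optimal rates of estimation for multi-reference alignment," *Mathematical Statistics and Learning*, vol. 2; arXiv:1702.08546.

[3] E. Romanov, T. Bendory, and O. Ordentlich, "Multi-reference alignment in high dimensions: sample complexity and phase transition," *SIAM Journal on Mathematics of Data Science*, vol. 3, no. 2, 2021.

[4] Z. Dou, Z. Fan, and H. Zhou, "Rates of estimation for high-dimensional multi-reference alignment," arXiv:2205.01847, 2022.

[5] O. Regev and A. Vijayaraghavan, "On learning mixtures of well-separated Gaussians," in *Proc. IEEE FOCS*, 2017.

[6] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Transactions on Information Theory*, vol. 37, no. 4, 1991.

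[7] T. Zhang, "From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation," *The Annals of Statistics*, vol. 34, no. 5, 2006.

[8] W. D. Brinda and J. M. Klusowski, "Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties," *IEEE Transactions on Information Theory*, vol. 64, no. 4, 2018.

[9] P. Erdős and C. A. Rogers, "Covering space with convex bodies," *Acta Arithmetica*, vol. 7, no. 3, 1962.

[10] O. Regev and N. Stephens-Davidowitz, "An inequality for Gaussians on lattices," *SIAM Journal on Discrete Mathematics*, vol. 31, no. 2, 2017.

[11] T. M. Price, "An inequality for the heat kernel on an Abelian Cayley graph," arXiv:1612.07306, 2016.

[12] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Mathematische Annalen*, vol. 296, 1993.

[13] A. Kagan, "A discrete version of the Stam inequality and a characterization of the Poisson distribution," *Journal of Statistical Planning and Inference*, vol. 92, 2001.
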